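\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Lap}{\mathcal{L}}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}
\title{A short proof of fully distributed adaptive time-varying formation tracking
for linear multi-agent systems: a maximum principle viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the time-varying formation (TVF) tracking theorem
of Jiang, Peng, Wen and Rahmani. The theorem concerns identical stabilizable and
detectable linear agents on a fixed digraph that has a spanning tree rooted at a
leader whose input has a known bound. It states that their adaptive output protocol
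achieves any formation generated by their linear shape model, and that the coupling
weights converge. The earlier proof relies on the diagonal stability of
$M$-matrices, two composite Lyapunov functions and Barbalat's lemma. The present
proof uses none of these. Each follower satisfies one scalar inequality, in which the
Laplacian of the coupling energies is bounded by a constant plus a multiple of the
$2/3$ power of its own energy. The maximum principle then bounds all the energies,
and convergence follows agent by agent. The protocol is unchanged, no hypothesis is
strengthened, and all Filippov solutions are covered.
\end{abstract}

\begin{keyword}
Multi-agent systems \sep time-varying formation tracking \sep adaptive control \sep
directed topology \sep maximum principle
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consensus and formation control of multi-agent systems (MAS) are commonly achieved by
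coupling neighboring agents strongly enough. The required strength depends on the
whole communication graph, which no single agent knows. Fully distributed protocols
therefore let each agent increase its own coupling weight in response to a local
error. The main task in their analysis is to show that these weights stay bounded,
and this is hardest when the graph is directed.

Li, Wen, Duan and Ren \cite{LiWen} treated directed leader-follower graphs by
multiplying each weight by an increasing function of the local error. The work in
\cite{LvFeng} replaced this product by a sum $c_i+\rho_i$, with $\rho_i$ quadratic in
the error, and obtained a simpler Lyapunov function. Both papers use relative states.
Lv, Li, Duan and Chen \cite[Theorem~3]{LvChen} introduced a pair of observers to
handle output measurements and a leader with bounded input. Building on that design,
Jiang, Peng, Wen and Rahmani \cite{Jiang} developed a sequence of time-varying
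formation (TVF) protocols. The last and most general of their results,
\cite[Theorem~3.14]{Jiang}, is the subject of this paper.

The proofs in \cite{LvFeng,LvChen,Jiang} follow a common plan. The follower block
$\Lap_1$ of the Laplacian is a nonsingular $M$-matrix, so there is a diagonal $G>0$
with $G\Lap_1+\Lap_1^TG>0$. The entries of $G$ are used as weights in a Lyapunov
function for the whole network, whose free constants are chosen to absorb the cross
terms. For the theorem considered here, \cite{Jiang} needs two such functions, four
free constants and Barbalat's lemma. Diagonal scaling is also the tool in recent
analyses of related adaptive protocols \cite{Hou,Stoorvogel}.

Motivated by this observation, we integrate in time at each agent first and use the
graph only afterwards. Let $E_i(t)$ be the energy that the coupling signal of agent
$i$ has spent up to time $t$. We show that every follower satisfies
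\[
\sum_j a_{ij}(E_i-E_j)\le \text{const}+4E_i^{2/3}.
\]
The left side is linear in the energies and the right side is sublinear. Since the
leader's energy is finite, the maximum principle bounds all the others. The
contributions are as follows.
\begin{itemize}
\item We prove \cite[Theorem~3.14]{Jiang} under its original hypotheses: stabilizable
and detectable agents, a fixed spanning tree rooted at the leader, and a known bound
on the leader's input. The proof needs no network Lyapunov function, no spectral or
$M$-matrix theory, no tuned constants, and neither Barbalat's lemma nor LaSalle's
principle. Its two elementary lemmas are proved in full.
\item The proof applies to every Filippov solution of the discontinuous closed loop,
and shows that every such solution exists for all positive time.
\item The same method gives the other three directed-graph theorems of \cite{Jiang}.
These are tracking with a leader of zero input, under partial or full access to the
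leader, and stabilization on a strongly connected graph.
\end{itemize}

Several ingredients are known. The error variables and the sign estimate for the
discontinuous terms come from \cite{LvChen,Jiang}, and multiplication by $c_i+\rho_i$
is implicit in the Lyapunov function of \cite{LvFeng}. Integration against the
increment of a gain is classical in high-gain adaptive control \cite{WB,IR}. The
identity \eqref{eq:polar} below is standard in passivity-based synchronization, where
it is summed over the network with eigenvector weights \cite{CS,PM}. Scalar Laplacian
inequalities are used to study coordination in \cite{PC}. What we have not found in
earlier work is the energy inequality above and its combination with the maximum
principle.

\section{Preliminaries and model formulation}

\subsection{Mathematical preliminaries}

The topology is a fixed finite digraph $\mathcal G$ with weights $a_{ij}\ge0$ and
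$a_{ii}=0$. An edge from $j$ to $i$ is present when $a_{ij}>0$, and means that $i$
receives information from $j$. A \emph{root} is a node from which every other node can
be reached by a directed path. For scalars or vectors $f_j$ attached to the nodes,
write
\[
(\Lap f)_i=\sum_j a_{ij}(f_i-f_j),\qquad l_{ii}=\sum_j a_{ij}.
\]
The Euclidean norm is $\|\cdot\|$, and $L^2$ stands for $L^2[0,\infty)$. Differential
equations and inequalities are understood almost everywhere. The next two lemmas are
standard.

\begin{lemma}[Maximum principle]\label{lem:max}
There is a constant $\kappa$, depending only on $\mathcal G$, with the following
property. If $r$ is a root, $b\ge0$, and real numbers $f_j$ satisfy $(\Lap f)_i\le b$
for all $i\ne r$, then
\[
\max_j f_j\le f_r+\kappa b .
\]
Consequently, if vector functions $f_j(t)$ satisfy $(\Lap f)_i\to0$ for all $i\ne r$,
then $f_i-f_r\to0$ for all $i$.
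\end{lemma}

\begin{proof}
Put $D_i=\max_jf_j-f_i\ge0$. If $i\ne r$ and $a_{ij}>0$, then
\[
a_{ij}D_j\le\sum_k a_{ik}D_k=l_{ii}D_i+(\Lap f)_i\le l_{ii}D_i+b .
\]
Take a simple path from $r$ to a node where $D=0$, and apply this inequality backwards
along it. This gives $D_r\le\kappa b$, with a single $\kappa$ because there are
finitely many simple paths. For the last claim, apply the first to each coordinate of
$f$ and of $-f$.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $P>0$, $PH+H^TP<0$ and $d\in L^2$. If $\xi$ is locally absolutely continuous on
$[0,\infty)$ and $\xi^TP\dot\xi\le\xi^TP(H\xi+d)$, then $\xi\in L^2$ and $\xi\to0$.
\end{lemma}

\begin{proof}
Take $\mu>0$ with $PH+H^TP\le-2\mu P$. Then $V=\xi^TP\xi$ satisfies
$\dot V\le-\mu V+\phi$, where $\phi=\mu^{-1}d^TPd$ is integrable. Hence
$V(t)\le e^{-\mu t}V(0)+\int_0^te^{-\mu(t-\tau)}\phi(\tau)\,d\tau$. The right side is
integrable by Fubini's theorem and tends to zero by dominated convergence.
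\end{proof}

\subsection{Model formulation}

The MAS consists of a leader $0$ and followers $i\in\mathbb F=\{1,\dots,N\}$, with
\begin{equation}\label{eq:agents}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbb R^n,\quad i=0,\dots,N.
\end{equation}

\begin{assumption}\label{as:ABC}
The pair $(A,B)$ is stabilizable and the pair $(A,C)$ is detectable.
\end{assumption}

This assumption serves only to ensure that there are matrices $K_2$, $Q>0$ and $S>0$
with
\begin{align}
QA+A^TQ-2C^TC&<0,\label{eq:Q}\\
S(A+BK_2)+(A+BK_2)^TS&<0.\label{eq:S}
\end{align}
Throughout, $K_2,Q,S$ are any such matrices and $F=-Q^{-1}C^T$. Since $QF=-C^T$,
inequality \eqref{eq:Q} can also be read as
\begin{equation}\label{eq:QF}
Q(A+FC)+(A+FC)^TQ<0 .
\end{equation}

As in \cite{Jiang}, the formation is specified by a matrix $K_1$ and offsets $h_i$
satisfying
\begin{equation}\label{eq:h}
\dot h_i=(A+BK_1)h_i,\qquad i\in\mathbb F .
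\end{equation}
Set $h_0=0$, $\bar x_i=x_i-h_i$ and $\tilde x_i=\bar x_i-x_0$. Then
$\dot{\bar x}_i=A\bar x_i+B(u_i-K_1h_i)$ for $i=0,\dots,N$.

\begin{definition}
Output TVF tracking is achieved if $y_i-y_0-Ch_i=C\tilde x_i\to0$ for all
$i\in\mathbb F$. Output TVF stabilization is achieved if $C(\bar x_i-\bar x_j)\to0$
for all $i,j\in\mathbb F$.
\end{definition}

The shape may also be switched finitely many times, as in the simulations of
\cite{Jiang}. The theorems below hold for arbitrary initial states, so it suffices to
apply them again after each switch.

\section{Main results}

Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:stab}
and~\ref{sec:full}, which that proof does not need, apply the method to the remaining
directed cases.

\subsection{Directed formation tracking with bounded leader input}\label{sec:main}

\begin{assumption}\label{as:tree}
The leader is a root of $\mathcal G$ and receives no information from the followers.
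\end{assumption}

\begin{assumption}\label{as:input}
The input $u_0$ is measurable, and $\|u_0(t)\|\le\epsilon$ for a constant
$\epsilon\ge0$.
\end{assumption}

The protocol of \cite[Section~3.5]{Jiang}, with the choice $\Gamma=I$ made there, is
\begin{equation}\label{eq:protocol}
\begin{aligned}
u_i&=K_1h_i+K_2v_i-\beta z(B^TS\eta_i),\\
\dot w_i&=Aw_i+Bu_i-BK_1h_i+F[Cw_i-(y_i-Ch_i)],\\
\dot v_i&=Av_i+B[u_i-\beta z(B^TQ\varrho_i)]-BK_1h_i+(c_i+\rho_i)FC\varrho_i
          +F[Cw_i-(y_i-Ch_i)],\\
\dot c_i&=\|C\varrho_i\|^2,\qquad i\in\mathbb F,
\end{aligned}
\end{equation}
where
\[
\eta=\Lap w,\qquad \varrho=\Lap(v-w),\qquad \rho_i=\varrho_i^TQ\varrho_i,\qquad
\dot w_0=Aw_0+Bu_0+F(Cw_0-y_0),\qquad v_0=0 .
\]
Here $z(a)=a/\|a\|$ for $a\neq0$. The value $z(0)$, which is $0$ in \cite{Jiang}, is
allowed at each instant to be any vector in the closed unit ball. A \emph{solution} is
a locally absolutely continuous function that satisfies the closed-loop equations in
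this sense. This includes all Carath\'eodory and Filippov solutions.

The leader's variables solve linear equations of their own and enter the followers'
equations as continuous signals. The followers thus obey an upper semicontinuous
differential inclusion with nonempty compact convex values. For such an inclusion a
solution starts from every point, and a maximal solution on a finite interval $[0,T)$
is unbounded \cite[\S7]{Filippov}.

To write the closed loop, put $k_i=c_i+\rho_i$ and name the three coupling signals,
giving each a value at the leader as well:
\[
\begin{aligned}
p_i&=k_iC\varrho_i, &\quad s_i&=\beta z(B^TQ\varrho_i), &\quad
m_i&=\beta z(B^TS\eta_i) &\quad&(i\in\mathbb F),\\
p_0&=-Ce_0, & s_0&=u_0, & m_0&=-u_0,
\end{aligned}
\]
where $e_i=w_i-\bar x_i$. Then, for every $i=0,\dots,N$,
\[
\dot e_i=(A+FC)e_i,\qquad
\dot v_i-\dot w_i=A(v_i-w_i)+Fp_i-Bs_i,\qquad
\dot w_i=Aw_i+BK_2v_i+FCe_i-Bm_i .
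\]
By \eqref{eq:QF}, every $e_i$ decays exponentially. Applying $\Lap$ to the last two
equations and using $\Lap v=\varrho+\eta$ gives, for $i\in\mathbb F$,
\begin{align}
\dot\varrho_i&=A\varrho_i+F(\Lap p)_i-B(\Lap s)_i,\label{eq:varrho}\\
\dot\eta_i&=(A+BK_2)\eta_i+BK_2\varrho_i+FC(\Lap e)_i-B(\Lap m)_i.\label{eq:eta}
\end{align}

\begin{theorem}[{\cite[Theorem~3.14]{Jiang}}]\label{thm:main}
Let Assumptions~\ref{as:ABC}, \ref{as:tree} and~\ref{as:input} hold, and let
$\beta\ge\epsilon$ and $c_i(0)\ge0$. Then every maximal solution of \eqref{eq:agents},
\eqref{eq:h}, \eqref{eq:protocol} is defined on $[0,\infty)$ and satisfies
$x_i-h_i-x_0\to0$ for all $i\in\mathbb F$. In particular, output TVF tracking is
achieved. Each coupling weight $c_i$ converges to a finite limit.
\end{theorem}

\begin{proof}
Let $[0,T)$ be the interval of existence and let $i\in\mathbb F$. All the $s_j$,
including $s_0$, have norm at most $\beta$. So for $a=B^TQ\varrho_i$ we have
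$a^Ts_i=\beta\|a\|\ge a^Ts_j$. The same holds for the $m_j$ with $a=B^TS\eta_i$.
Therefore
\begin{equation}\label{eq:sign}
\varrho_i^TQB(\Lap s)_i\ge0,\qquad \eta_i^TSB(\Lap m)_i\ge0 .
\end{equation}

\emph{Step 1: the energy inequality.} Define $E_j(t)=\int_0^t\|p_j\|^2$ for
$j=0,\dots,N$. For a follower, $\|p_i\|^2=k_i^2\dot c_i$ and $k_i\ge c_i-c_i(0)\ge0$.
This and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cube}
(c_i-c_i(0))^3\le3E_i,\qquad
\int_0^tk_i\dot c_i\le(c_i-c_i(0))^{1/2}E_i^{1/2}\le3^{1/6}E_i^{2/3}.
\end{equation}
By \eqref{eq:varrho}, \eqref{eq:Q}, \eqref{eq:sign} and $QF=-C^T$, we have
$\dot\rho_i\le2\dot c_i-2(C\varrho_i)^T(\Lap p)_i$. Adding $\dot c_i$ and multiplying
by $k_i$ yields
\[
k_i\dot k_i+2p_i^T(\Lap p)_i\le3k_i\dot c_i .
\]
Insert the identity
\begin{equation}\label{eq:polar}
2p_i^T(p_i-p_j)=\|p_i\|^2-\|p_j\|^2+\|p_i-p_j\|^2
\end{equation}
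and integrate over $[0,t]$. Using \eqref{eq:cube}, $3^{7/6}<4$ and $k_i(t)^2\ge0$, we
obtain
\begin{equation}\label{eq:energy}
(\Lap E)_i+\sum_ja_{ij}\int_0^t\|p_i-p_j\|^2\le\tfrac12k_i(0)^2+4E_i^{2/3}.
\end{equation}

\emph{Step 2: the energies are bounded.} Let $M(t)=\max_jE_j(t)$ and
$k_*=\max_{i\in\mathbb F}\frac12k_i(0)^2$. Drop the nonnegative sum in
\eqref{eq:energy} and apply Lemma~\ref{lem:max} at time $t$, with the leader as root:
\[
M(t)\le\int_0^\infty\|Ce_0\|^2+\kappa\big(k_*+4M(t)^{2/3}\big).
\]
Since $2/3<1$, $M$ is bounded on $[0,T)$, and by \eqref{eq:cube} so is each $c_i$. The
variables $x,w,v$ solve a linear system driven by the locally bounded signals $h,s,m$
and the square-integrable signal $p$, so they cannot blow up in finite time. Hence
$T=\infty$ and $p_j\in L^2$ for all $j$. The nondecreasing weight $c_i$ has a finite
limit, which also says that $C\varrho_i\in L^2$.

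\emph{Step 3: convergence.} In view of \eqref{eq:sign}, Lemma~\ref{lem:filter} applies
to \eqref{eq:varrho} with
\[
P=Q,\qquad H=A+FC,\qquad d=F[(\Lap p)_i-C\varrho_i],
\]
and gives $\varrho_i\in L^2$. It then applies to \eqref{eq:eta} with
\[
P=S,\qquad H=A+BK_2,\qquad d=BK_2\varrho_i+FC(\Lap e)_i,
\]
and gives $\eta_i\to0$. Thus $(\Lap\bar x)_i=\eta_i-(\Lap e)_i\to0$ for every
follower, and Lemma~\ref{lem:max} yields $\bar x_i-x_0\to0$.
\end{proof}

\begin{remark}
The condition $c_i(0)\ge1$ of \cite{Jiang} is relaxed here to $c_i(0)\ge0$. The case
$\beta=\epsilon=0$ is the theorem for a leader without input,
\cite[Theorem~3.11]{Jiang}. The constant $\kappa$ appears only in the analysis, so the
design uses no information about the graph.
\end{remark}

\begin{remark}
In \cite{LvFeng,LvChen,Jiang} the inequalities of the different agents are added
before they are integrated. One then needs weights that make the sum negative for all
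values of the gains. In Step~1 each inequality is integrated separately. Because the
$a_{ij}$ are constant, the coupling term becomes the Laplacian of the scalars
$E_j(t)$, and it is enough to follow one path from the leader to the largest of them.
\end{remark}

\subsection{Directed formation stabilization}\label{sec:stab}

Suppose now that there is no leader, so that the node set is $\mathbb F$. The protocol
of \cite[Section~3.3]{Jiang} is
\begin{equation}\label{eq:stab}
u_i=K_1h_i+K_2v_i,\qquad
\dot v_i=(A+BK_2)v_i+(c_i+\rho_i)FC\varrho_i,\qquad
\dot c_i=\|C\varrho_i\|^2,
\end{equation}
where $\varrho=\Lap(v-\bar x)$ and $\rho_i=\varrho_i^TQ\varrho_i$. Define $k_i$ and
$p_i$ as before. With $\eta=\Lap\bar x$, equations \eqref{eq:varrho} and
\eqref{eq:eta} hold with $s$, $m$ and $e$ equal to zero.

\begin{theorem}[{\cite[Theorem~3.9]{Jiang}}]\label{thm:stab}
Let Assumption~\ref{as:ABC} hold, let $\mathcal G$ be strongly connected, and let
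$c_i(0)\ge0$. Under \eqref{eq:stab}, every maximal solution is defined on
$[0,\infty)$, $\bar x_i-\bar x_j\to0$ for all $i,j$, and each $c_i$ converges to a
finite limit.
\end{theorem}

\begin{proof}
Step~1 is unchanged, and only the bound on $M$ needs a new argument. Put
$b=k_*+4M^{2/3}$. Every node is a root, so \eqref{eq:energy} and Lemma~\ref{lem:max}
give $M-E_i\le\kappa b$ for every $i$. Hence $-(\Lap E)_i\le l_{ii}\kappa b$, and
\eqref{eq:energy} gives $a_{ij}\int_0^t\|p_i-p_j\|^2\le(1+l_{ii}\kappa)b$. By the
triangle inequality along paths, $\sum_j\int_0^t\|p_i-p_j\|^2\le\kappa'b$ for every
$i$, where $\kappa'$ depends only on $\mathcal G$.

Fix a time and an output coordinate. That coordinate of $p_j=k_j(\Lap C(v-\bar x))_j$
is nonnegative at a node where the same coordinate of $C(v_j-\bar x_j)$ is largest,
and nonpositive at a node where it is smallest. Summing over the coordinates, we get
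$\|p_i\|^2\le\sum_j\|p_i-p_j\|^2$. Thus $M\le\kappa'(k_*+4M^{2/3})$, and $M$ is
bounded. The rest of Step~2 and Step~3 apply as before, with any node as root.
\end{proof}

\subsection{Directed formation tracking with full access to the leader}\label{sec:full}

Put $\xi_i=v_i-\tilde x_i$ for $i\in\mathbb F$, and $\xi_0=0$. The protocol of
\cite[Section~3.2]{Jiang}, whose matrix $P^{-1}$ is our $Q$, is
\begin{equation}\label{eq:full}
u_i=K_1h_i+K_2v_i,\qquad
\dot v_i=(A+BK_2)v_i+(c_i+\rho_i)FC(\Lap\xi)_i,\qquad
\dot c_i=\|C\xi_i\|^2,
\end{equation}
where $\rho_i=\xi_i^TQ\xi_i$. For $u_0=0$ and $k_i=c_i+\rho_i$, the closed loop is
\begin{equation}\label{eq:fullloop}
\dot\xi_i=A\xi_i+k_iFC(\Lap\xi)_i,\qquad
\dot{\tilde x}_i=(A+BK_2)\tilde x_i+BK_2\xi_i .
\end{equation}
The gain now acts after the Laplacian, so we divide by it instead of multiplying.

\begin{theorem}[{\cite[Theorem~3.7]{Jiang}}]\label{thm:full}
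Let Assumptions~\ref{as:ABC} and~\ref{as:tree} hold, and let $u_0=0$ and $c_i(0)>0$.
Under \eqref{eq:full}, every maximal solution is defined on $[0,\infty)$,
$\tilde x_i\to0$ for all $i\in\mathbb F$, and each $c_i$ converges to a finite limit.
\end{theorem}

\begin{proof}
Set $c_0\equiv0$. Inequality \eqref{eq:Q} and identity \eqref{eq:polar}, applied to
the vectors $C\xi_j$, give $\dot k_i\le3\dot c_i-k_i(\Lap\dot c)_i$. Divide by
$k_i\ge c_i>0$ and integrate:
\[
\ln k_i+(\Lap c)_i\le\gamma_i+3\ln c_i ,
\]
where $\gamma_i$ depends only on the initial data. Since $k_i\ge c_i(0)$,
Lemma~\ref{lem:max} bounds $\max_jc_j$ by a constant multiple of
$1+\ln(1+\max_jc_j)$. So the $c_i$ are bounded, and the same inequality then bounds
the $k_i$. It follows that $C\xi_i$ and $k_iC(\Lap\xi)_i$ are square integrable. As in
Step~2, the solution is global and the $c_i$ converge. Applying Lemma~\ref{lem:filter}
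to the two equations in \eqref{eq:fullloop}, with $H=A+FC$ and then $H=A+BK_2$, gives
$\xi_i\in L^2$ and $\tilde x_i\to0$.
\end{proof}

\begin{remark}
Protocols \eqref{eq:stab} and \eqref{eq:full} are stated as in \cite{Jiang}. In both
of them $\rho_i$ involves a state error, so we do not claim that they can be
implemented from outputs alone. Protocol \eqref{eq:protocol} has no such restriction.
\end{remark}

\section{Conclusion}

The TVF tracking theorem of \cite{Jiang}, for a fixed leader-rooted digraph and a
leader input with a known bound, has been reduced to one energy inequality per
follower and the maximum principle. The other directed-graph theorems of that paper
follow by the same method. Its undirected protocols and state-feedback corollaries
were not considered here, and no simulations were added because the protocols are
unchanged. The argument uses constant weights $a_{ij}$ in order to commute the
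Laplacian with integration, so switching topologies would need a further idea.

\begin{thebibliography}{99}

\bibitem{LiWen} Z.~Li, G.~Wen, Z.~Duan, W.~Ren, Designing fully distributed consensus
protocols for linear multi-agent systems with directed graphs, arXiv:1312.7377 (2013).

\bibitem{LvFeng} Y.~Lv, Z.~Li, Z.~Duan, G.~Feng, Novel distributed robust adaptive
consensus protocols for linear multi-agent systems with directed graphs and external
disturbances, arXiv:1511.01331 (2015).

\bibitem{LvChen} Y.~Lv, Z.~Li, Z.~Duan, J.~Chen, Fully distributed adaptive output
feedback protocols for linear multi-agent systems with directed graphs: a sequential
observer design approach, arXiv:1511.01297 (2015).

\bibitem{Jiang} W.~Jiang, Z.~Peng, G.~Wen, A.~Rahmani, A unified framework of fully
distributed adaptive output time-varying formation control for linear multi-agent
systems: an observer viewpoint, arXiv:1803.08989 (2018).

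\bibitem{Hou} X.~Hou, X.~Zong, Y.~He, Fully distributed consensus control for
stochastic multi-agent systems under undirected and directed topologies,
arXiv:2603.13862 (2026).

\bibitem{Stoorvogel} A.~A. Stoorvogel, A.~Saberi, D.~Nojavanzadeh, Scale-free
$\delta$-level coherent output synchronization of multi-agent systems with adaptive
protocols and bounded disturbances, arXiv:2602.10523 (2026).

\bibitem{WB} J.~C. Willems, C.~I. Byrnes, Global adaptive stabilization in the absence
of information on the sign of the high frequency gain, in: Analysis and Optimization
of Systems, Lecture Notes in Control and Information Sciences 62, Springer, 1984.

\bibitem{IR} A.~Ilchmann, E.~P. Ryan, Adaptive and non-adaptive control without
identification: a survey, Preprint M~06/10, Technische Universit\"at Ilmenau, 2006.

\bibitem{CS} N.~Chopra, M.~W. Spong, Passivity-based control of multi-agent systems,
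in: Advances in Robot Control, Springer, 2006.

\bibitem{PM} A.~V. Proskurnikov, M.~Mazo~Jr., Simple synchronization protocols for
heterogeneous networks: beyond passivity (extended version), arXiv:1703.02937 (2017).

\bibitem{PC} A.~V. Proskurnikov, M.~Cao, Differential inequalities in multi-agent
coordination and opinion dynamics modeling, arXiv:1610.03373 (2016).

\bibitem{Filippov} A.~F. Filippov, Differential Equations with Discontinuous Righthand
Sides, Kluwer, Dordrecht, 1988.

\end{thebibliography}

\end{document}
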